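# How many true nulls does factor adjustment need? A sharp boundary for chi-squared tests with many degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract:** Du and Zhang (2017) estimated the false discovery proportion (FDP) of $m$ factor-adjusted chi-squared tests. They required a fixed number of degrees of freedom $k$ and an initial subset consisting almost entirely of true nulls. We determine how far the second requirement can be relaxed when $k$ may grow. Consider a Gaussian linear factor model with a fixed number of pervasive factors independent of the design, independent idiosyncratic errors, and sufficiently many residual degrees of freedom. Suppose that $s\le m/3$ unidentified hypotheses, $s\to\infty$, are true and have nondegenerate loadings, while the other effects are arbitrary. We show that the oracle factor-adjusted $p$-values can be matched, and the FDP estimated in the sense of Du and Zhang, if and only if
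$$\log(m/s)=o\{\min(s,\sqrt k)\}.$$
Thus slightly more than $\log m$ true nulls can suffice. When $k\to\infty$, a polynomial-time procedure succeeds if $s/m\ge\min(m,k)^{-1/2+\epsilon}$, even for correlated errors with bounded spectrum. Under a Gaussian hidden clique hypothesis, no polynomial-time procedure succeeds in the one-factor model when $s\le m^{1/2-\epsilon}$, $k/m^3\to\infty$ and the sample size is polynomial in $m$.

**MSC 2020 subject classifications:** Primary 62H15, 62H25; secondary 62C20.

**Keywords and phrases:** Chi-squared distribution, dense alternatives, factor-adjusted procedure, false discovery proportion, hidden clique, lower bound.

## Contents

1. Introduction
2. Factor-adjusted testing with many degrees of freedom
3. The boundary for the number of true nulls
4. Recursive weighting algorithm without an initial subset
5. Factor adjustment in polynomial time
6. Concluding remarks

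Appendices: A. Notation index; B. Proofs of Propositions 1–3; C. Proof of Theorem 1; D. Proofs of Theorems 2 and 3

## 1. Introduction

Unobserved factors, such as batch effects in genomics, move many test statistics at once. The false discovery proportion (FDP) then remains random however many tests are performed ([9]). A standard remedy is to estimate the factors and subtract them before testing ([16]; [11]). The difficulty is that a pattern shared by many real effects also looks like a factor, so some assumption on the effects is needed.

Most of the literature assumes either that negative controls are known ([12]; [23]) or that the effects are sparse ([23]; [10]). Dense alternatives are treated in [8], for one degree of freedom and effects bounded away from zero. For normal statistics with arbitrary effects, there is a barrier at one half. In the equicorrelated model, [15] showed that correlation ceases to help in estimating the effects once half of them are nonzero. A majority of nulls is also assumed in the multivariate mean-shift model of [5]. For an unknown null distribution and unrestricted alternative distributions, [20] showed that mimicking the oracle requires a vanishing proportion of non-nulls.

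Du and Zhang [7] developed factor adjustment for chi-squared statistics, which test $k$ linear constraints on each of $m$ units. Their Restricted-PCA algorithm starts from a subset in which the proportion of non-nulls is $o(1/n)$, with $n$ the sample size, or $o(1)$ under local alternatives. Their FDP theorem is for fixed $k$, and they proposed large $k$ as a problem for further study.

In this article, we show that large $k$ removes the barrier at one half, and we find the barrier that replaces it. We work in a Gaussian version of their model with a fixed number of factors, under conditions C1–C4 below. The only assumption on the effects is that $s$ unidentified units with nondegenerate loadings are null. For independent idiosyncratic errors, $s\to\infty$ and $s\le m/3$, Theorem 1 states that the oracle can be matched if and only if
$$\log(m/s)=o\{\min(s,\sqrt k)\}.\tag{1}$$
When (1) fails, no statistic has the consistency property of [7, Theorem 1] uniformly over the model, even if the loadings and variances are known. We then consider computation. For one factor, $k\gg m^3$ and polynomial sample size, the number of nulls needed in polynomial time is $m^{1/2+o(1)}$, where the lower bound is conditional on a hidden clique hypothesis.

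Several ideas come from elsewhere. In list-decodable learning, a minority of good observations yields a list of candidates, and a few trusted observations select among them ([3]). The error $\sqrt{\log(m/s)}$ is familiar there for Gaussian means ([6]). Here the known distribution of the factors plays the part of one trusted observation. However, $s$ may be far smaller than $k$, so that the factors cannot be estimated accurately even if the nulls are revealed. We therefore control only the bias of the adjustment. To do so, we run Newton's predictive recursion ([18]; see also [19]) over subsets of units, with a tempered likelihood in the spirit of [24]. The computational reduction uses devices from [17] and [1].

Section 2 gives the model and the two notions of success. Section 3 states the boundary, and Section 4 describes an algorithm attaining it. Section 5 concerns polynomial time, and Section 6 lists open questions. The notation and all proofs are collected in the appendices.

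## 2. Factor-adjusted testing with many degrees of freedom

### 2.1. Model and assumptions

For $i=1,\dots,m$, we observe
$$\mathbf Y_i=\mathbf X\beta_i+\mathbf Z\gamma_i+\mathbf e_i\in\mathbb R^n,$$
and test $H_{0i}:\mathbf A\beta_i=0$. The $n\times p$ design $\mathbf X$ is fixed and of rank $p$, and the $k\times p$ matrix $\mathbf A$ has rank $k$. The latent $n\times r$ matrix $\mathbf Z$ has independent $N(0,1)$ entries. The matrix with rows $\mathbf e_i^\top$ is independent of $\mathbf Z$, and its columns are independent $N(0,\Sigma_\eta)$ vectors. Write $\sigma_i^2=(\Sigma_\eta)_{ii}$, $\Gamma=(\gamma_1,\dots,\gamma_m)^\top$ and $\Sigma=\Gamma\Gamma^\top+\Sigma_\eta$.

The connection matrix of [7],
$$\mathcal P=\mathbf X(\mathbf X^\top\mathbf X)^{-1}\mathbf A^\top\{\mathbf A(\mathbf X^\top\mathbf X)^{-1}\mathbf A^\top\}^{-1/2},$$
has orthonormal columns. Hence
$$W_i=\mathcal P^\top\mathbf Y_i=\mu_i+Z\gamma_i+\eta_i\in\mathbb R^k,\qquad\text{or}\qquad W=M+\Gamma Z^\top+E\tag{2}$$
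after stacking rows. Here $Z$ is a $k\times r$ standard normal matrix, the columns of $E$ are independent $N(0,\Sigma_\eta)$, and $H_{0i}$ is equivalent to $\mu_i=0$.

In orthonormal coordinates, the least-squares residuals form an $m\times d$ matrix $U$, with $d=n-p$. It is independent of $(Z,E)$ and has independent $N(0,\Sigma)$ columns. Let $\mathcal I_0$ be the set of true nulls and $m_0=|\mathcal I_0|$.

Limits are taken as $m\to\infty$, with $k$, $d$ and $s$ depending on $m$. The number $r$ and a constant $K\ge2r$ are fixed. Procedures may be randomized and may use $r$, $K$ and $s$.

**Conditions.**

- C1. $k=o(d)$ and $(\log m)^2=o(d)$.
- C2. $\min_i\sigma_i^2\ge1/K$ and $\|\Sigma_\eta\|\le K$.
- C3. $\max_i\|\gamma_i\|^2\le K$ and $m^{-1}\Gamma^\top\Gamma\succeq I_r/K$.
- C4. There is a set $\mathcal N\subset\mathcal I_0$ with $|\mathcal N|=s$ and $s^{-1}\sum_{i\in\mathcal N}\gamma_i\gamma_i^\top\succeq I_r/K$.

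Condition C1 follows from condition C1 of [7], since $k\le p$. Condition C2 is stronger than their condition on average correlations, and it covers their autoregressive example. Condition C3 says that the factors are pervasive. Condition C4 replaces their initial subset. The set $\mathcal N$ is unknown, and the vectors $\mu_i$ outside it are unrestricted.

Let $\Theta(s)$ be the set of parameters satisfying C2–C4. Let $\Theta_0(s)$ be its subset on which $\Sigma_\eta$ is diagonal.

### 2.2. Matching the oracle and estimating the FDP

With $\chi_k$ the central chi-squared distribution function, the oracle factor-adjusted statistics and $p$-values are
$$T_i=\|W_i-Z\gamma_i\|^2/\sigma_i^2,\qquad P_i=1-\chi_k(T_i).$$
We say that $p$-values $\widehat P_i$ *match the oracle* on a parameter set $\Theta$ if
$$\sup_\Theta\ \max_{|I|=s}\ \frac1s\sum_{i\in I}\mathbb E|\widehat P_i-P_i|\to0.\tag{3}$$
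By averaging, the same then holds for all sets with $|I|\ge s$.

Fix $t,\lambda\in(0,1)$. Let $V(t)$ and $R(t)$ count the indices with $P_i\le t$ in $\mathcal I_0$ and in $\{1,\dots,m\}$, respectively. Put
$$\mathrm{FDP}(t)=\frac{V(t)}{R(t)\vee1},\qquad G(x)=\frac{\mathbb ER(x)}m,\qquad c=\frac{1-G(\lambda)}{(1-\lambda)m_0/m}.$$
The number $c\ge1$ is the finite-$m$ form of the constant in [7, Theorem 1]. We call a statistic $\widehat{\mathrm{FDP}}$ *consistent* on $\Theta$ if
$$\widehat{\mathrm{FDP}}-c\,\mathrm{FDP}(t)\to0\quad\text{in probability, uniformly on }\Theta.\tag{4}$$
This is the conclusion of that theorem, with uniform convergence in probability in place of almost sure convergence.

**Proposition 1.** *Let $s\to\infty$. Uniformly on $\Theta(s)$,*
$$c\,\mathrm{FDP}(t)=\Psi+o_p(1),\qquad \Psi=\frac{t\{1-G(\lambda)\}}{(1-\lambda)G(t)}.$$
*Suppose that $\widehat P_i$ match the oracle on $\Theta\subset\Theta(s)$, and define $\widehat V$ and $\widehat R$ from them. Then the estimator of [21] and [7],*
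$$\frac{t\{m-\widehat R(\lambda)\}}{(1-\lambda)\{\widehat R(t)\vee1\}},$$
*is consistent on $\Theta$. This remains true if $\mathrm{FDP}(t)$ in (4) is replaced by $\widehat V(t)/\{\widehat R(t)\vee1\}$.*

The proof is in Appendix B.

## 3. The boundary for the number of true nulls

### 3.1. A necessary and sufficient condition

**Theorem 1.** *Suppose that C1 holds, $s\to\infty$ and $s\le m/3$. The following statements are equivalent.*

*(i) $\log(m/s)=o\{\min(s,\sqrt k)\}$.*

*(ii) Some $p$-values match the oracle on $\Theta_0(s)$.*

*(iii) Some statistic is consistent on $\Theta_0(s)$, in the sense of (4).*

*If (i) fails, then (ii) and (iii) fail even when $\Gamma$ and $\Sigma_\eta$ are known.*

The proof is in Appendix C. The theorem has three notable cases.

- A fixed null proportion of at most $1/3$ suffices if and only if $k\to\infty$.
- When $s\gg\log m$, the null proportion may be as small as $\exp\{-o(\sqrt k)\}$, and no smaller.
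- When $k\gg(\log m)^2$, the condition is $s/\log m\to\infty$.

**Remark 1.** The scale $\sqrt k$ has a simple explanation. Let $r=1$ and $\gamma_i=1$. The nulls cluster around $Z$, and units with a common effect $B$ cluster around $Z+B$. Since
$$\|Z+B\|^2-\|Z\|^2\sim N(\|B\|^2,4\|B\|^2),$$
choosing the shortest of $m/s$ cluster centers leaves a squared bias of order $\log(m/s)$. A chi-squared test tolerates a squared bias of $o(\sqrt k)$. This argument uses the independence of the factors and the design, which is assumed in [7] but not in [23].

### 3.2. Adjusted $p$-values from a weight matrix

We use disjoint groups of columns of $U$ for three purposes, which C1 permits for large $m$. Let $d_*=\lfloor d/3\rfloor$.

First, take a block $U_\circ$ of $d_*$ columns. Let $\widehat\Lambda$ and $\widehat Q$ contain the $r$ leading eigenvalues and eigenvectors of $\widehat\Sigma=U_\circ U_\circ^\top/d_*$. Set $\widehat\Gamma=\widehat Q\widehat\Lambda^{1/2}$, with rows $\widehat\gamma_i^\top$.

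Second, combine $W$ with five blocks of $k$ columns, using a $6\times6$ orthogonal matrix whose first column has all entries $6^{-1/2}$. This gives
$$W^{(j)}=\bar M+\Gamma Z_j^\top+E_j,\qquad j=1,\dots,6,\qquad\bar M=M/\sqrt6,$$
where the $(Z_j,E_j)$ are independent and distributed as $(Z,E)$.

Third, reserve a block $U_*$ of $d_*$ columns. For an $m\times r$ weight matrix $\widehat\Omega$, and with $e_i$ the $i$-th coordinate vector, define
$$v_i=e_i-\widehat\Omega\widehat\gamma_i,\qquad\widehat T_i=\frac{\|W^\top v_i\|^2}{\|U_*^\top v_i\|^2/d_*},\qquad\widehat P_i=1-\chi_k(\widehat T_i).\tag{5}$$
Thus $W^\top\widehat\Omega$ estimates $Z$, and the denominator accounts for the noise in this estimate.

For $u\le s$, $L\ge1$, a constant $C_0\ge1$ and an index set $\mathcal J$ with $|\mathcal J|\le ue^{C_0L}$, let
$$\mathcal W=\{w\in\mathbb R^m:\ \operatorname{supp}w\subset\mathcal J,\ |\operatorname{supp}w|\le C_0u,\ \|w\|^2\le C_0/u\},$$
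$$\Delta=L+\sqrt{kL/u}+k\log m/d.\tag{6}$$

**Proposition 2.** *Suppose that C1 holds, $L=o\{\min(u,\sqrt k)\}$, $\mathcal J$ is independent of the data, and $\widehat\Omega$ is computed without $U_*$. Suppose that, uniformly on $\Theta\subset\Theta(s)$:*

*(i) with probability tending to one, $\widehat\Gamma^\top\widehat\Omega=I_r$ and the columns of $\widehat\Omega$ lie in $\mathcal W$;*

*(ii) $\|M^\top\widehat\Omega\|_F^2=o_p(\sqrt k)$.*

*Then the $p$-values (5) match the oracle on $\Theta$.*

The proof is in Appendix B. Unlike [7, Proposition 2], this result does not require the error in estimating $Z\gamma_i$ to vanish, or even to be bounded.

## 4. Recursive weighting algorithm without an initial subset

Remark 1 suggests searching over subsets of $s$ units for the shortest fitted factor. Such a search can overfit the noise, because there are exponentially many subsets. We first reweight the subsets by how well they predict other units, and only then favor short factors.

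Take $u=s$, $L=\log(em/s)$ and $\mathcal J=\{1,\dots,m\}$. Set
$$\omega=s/(2m),\qquad\theta=\theta_0L/\Delta,$$
where $\theta_0\le1$ is a sufficiently small positive constant depending on $r$ and $K$. For a set $S$, let $\widehat\Gamma_S$ be $\widehat\Gamma$ with the rows outside $S$ set to zero, and let $\Omega_S=\widehat\Gamma_S(\widehat\Gamma_S^\top\widehat\Gamma_S)^{-1}$. We write $\rho(f)$ for the mean of $f$ under a probability measure $\rho$.

**(a) [Form the candidates]:** Assign each unit to $\mathcal A$ or $\mathcal B$ by a fair coin. Let $\mathcal E$ consist of all $S\subset\mathcal A$ with $|S|\le s$ and $\widehat\Gamma_S^\top\widehat\Gamma_S\succeq sI_r/(4K)$. For $i\in\mathcal B$, put $w_{iS}=\Omega_S\widehat\gamma_i$ and
$$f_i(S)=\big\langle W^{(1)\top}(e_i-w_{iS}),\ W^{(2)\top}(e_i-w_{iS})\big\rangle.$$

**(b) [Reweight recursively]:** Start from the uniform distribution on $\mathcal E$ and visit the units of $\mathcal B$ in increasing order. If $\rho_i$ is the distribution just before unit $i$, replace it by
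$$S\mapsto\rho_i(S)\left\{1-\omega+\omega\,\frac{e^{-\theta f_i(S)}}{\rho_i(e^{-\theta f_i})}\right\}.\tag{7}$$

**(c) [Combine $r$ directions]:** Draw $(i_1,\dots,i_r)$ uniformly from the tuples in $\mathcal B^r$ with $\det(\widehat\gamma_{i_1},\dots,\widehat\gamma_{i_r})^2\ge(16K)^{-r}$. Draw $S_j\sim\rho_{i_j}$ independently. Let $\nu$ be the resulting distribution of
$$\Omega=(w_{i_1S_1},\dots,w_{i_rS_r})(\widehat\gamma_{i_1},\dots,\widehat\gamma_{i_r})^{-1}.$$

**(d) [Favor short factors]:** Draw $\widehat\Omega$ with probability proportional to $\nu(\{\Omega\})e^{-\theta f(\Omega)}$, where $f(\Omega)=\langle W^{(3)\top}\Omega,W^{(4)\top}\Omega\rangle$.

Here and in Section 5, we set $\widehat\Omega=0$ if a step cannot be carried out.

**Proposition 3.** *Suppose that C1 holds and $s,k\to\infty$. Uniformly on $\Theta_0(s)$, the output satisfies condition (i) of Proposition 2, and*
$$\|M^\top\widehat\Omega\|_F^2=O_p\left(\log\frac{em}s+\sqrt{\frac ks\log\frac{em}s}+\frac{k\log m}d\right).$$

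The proof is in Appendix B. Its main point is that a non-null unit, whatever its value, multiplies the weight of a good subset in (7) by at least $1-\omega$. All the non-null units together therefore cost at most a factor $e^{-s}$.

## 5. Factor adjustment in polynomial time

### 5.1. A screening algorithm

The algorithm of Section 4 enumerates subsets. With more nulls, two rounds of screening suffice. Put $m'=\min(m,k)$, $u=sm'/m$ and $L=\log m'$.

**(a) [Remove large effects]:** Include each unit in $\mathcal J$ independently with probability $m'/m$. Let
$$\mathcal J_1=\{i\in\mathcal J:\langle W_i^{(1)},W_i^{(2)}\rangle\le\sqrt k\,L\}.$$

**(b) [Remove shared effects]:** Let $\Pi$ be the orthogonal projection onto $\{w:\operatorname{supp}w\subset\mathcal J_1,\ \widehat\Gamma^\top w=0\}$. Put
$$D_i=\big\langle\Pi W^{(3)}W_i^{(4)},\ \Pi W^{(5)}W_i^{(6)}\big\rangle,\qquad\mathcal J_2=\{i\in\mathcal J_1:D_i\le k\sqrt{m'}L^6\}.$$

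**(c) [Compute the weights]:** For $j\le r$, minimize $\|w\|_1$ subject to $\operatorname{supp}w\subset\mathcal J_2$, $\widehat\Gamma^\top w=e_j$ and $\|w\|_\infty\le8K^2/u$. This is a linear program in the positive and negative parts of $w$. Take a basic optimal solution as column $j$ of $\widehat\Omega$.

**Theorem 2.** *Suppose that C1 holds, $k\to\infty$, and $s/m\ge\min(m,k)^{-1/2+\epsilon}$ for a fixed $\epsilon>0$. With these weights, the $p$-values (5) match the oracle on $\Theta(s)$.*

The proof is in Appendix D. The theorem allows correlated errors and covers every fixed positive null proportion.

### 5.2. A computational barrier at $\sqrt m$

We count real arithmetic operations, square roots and draws from one-dimensional distributions as single steps. The following hardness assumption concerns the Gaussian form of the hidden clique problem; see [4].

**Hypothesis H.** For every $\alpha\in(0,1/2)$ there is an $a>0$ for which no randomized polynomial-time test distinguishes the following two laws with errors tending to zero as $N\to\infty$. Under the first, the variables $A_{ij}$, $1\le i<j\le N$, are independent $N(0,1)$. Under the second, $a$ is added to $A_{ij}$ whenever $i$ and $j$ both lie in a uniformly random set of size $\lfloor N^\alpha\rfloor$.

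Hypothesis H is unproved. The usual reductions from planted clique in a random graph, such as [17], give a mean of order $(\log N)^{-1/2}$ rather than a constant, so we state it as a separate assumption.

**Theorem 3.** *Assume Hypothesis H. Let $r=1$, $s\to\infty$, and $s\le m^{1/2-\epsilon}$ for a fixed $\epsilon\in(0,1/2)$. Suppose that $k/m^3\to\infty$, that $n$ is bounded by a polynomial in $m$, and that $s$, $\mathbf X$ and $\mathbf A$ are computable in polynomial time. Then no polynomial-time statistic is consistent on $\Theta_0(s)$, and no polynomial-time $p$-values match the oracle there.*

The proof is in Appendix D. For example, take $r=1$, $k=p=m^4$ and $n=m^5$. The statistical boundary is then at $s\asymp\log m$, and under Hypothesis H the computational boundary is at $s=m^{1/2+o(1)}$.

## 6. Concluding remarks

For Gaussian models with a fixed number of factors and independent errors, condition (1) gives the exact extent to which degrees of freedom can replace a nearly null initial subset. The results are asymptotic, and the constants in the algorithms were chosen for the proofs. We have not studied their numerical performance.

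Three questions remain. Condition (1) is also necessary on the larger set $\Theta(s)$, but our proof of its sufficiency uses independence across units. We have not located the computational boundary for $k=O(m^3)$. Finally, [7] allows the number of factors to grow, and the boundary may then depend on $r$.

## Appendix A: Notation index

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product. Unless stated otherwise, $C$ denotes constants depending only on $r$, $K$ and $C_0$. Uniform statements are proved along an arbitrary sequence of parameters.

| Symbol | Description | Section |
|---|---|---|
| $m,\ k,\ d$ | Number of tests; test and residual degrees of freedom | 2 |
| $\mathcal N,\ s$ | The unknown null set in C4 and its size | 2 |
| $M,\ \Gamma,\ Z,\ E$ | Effects, loadings, factors and errors | 2 |
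| $\Psi$ | Deterministic approximation of $c\,\mathrm{FDP}(t)$ | 2 |
| $W^{(j)},\ \bar M$ | Independent panels and their common mean | 3 |
| $\mathcal W,\ u,\ L,\ \Delta$ | Weight class, support scale, entropy scale and error scale | 3 |
| $\varepsilon$ | Loading error $(\log m/d+1/m)^{1/2}$ | B |

## Appendix B: Proofs of Propositions 1–3

**Proof of Proposition 1.** If two standard normal vectors are jointly normal with cross-covariance $\varrho I_k$, any square-integrable functions of them have correlation at most $|\varrho|$ in absolute value (Gebelein's inequality; see [13]). By C2, the correlation matrix of $\Sigma_\eta$ has norm at most $K^2$. The absolute entries of any row therefore sum to at most $K^2|I|^{1/2}$ over a set $I$. It follows that
$$\operatorname{var}\Big(|I|^{-1}\sum_{i\in I}1\{P_i\le x\}\Big)\le K^2|I|^{-1/2}.$$
Thus $V(t)/m_0=t+o_p(1)$ and $R(x)/m=G(x)+o_p(1)$. Since $G(x)\ge x$, the first assertion follows.

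The noncentral chi-squared family has monotone likelihood ratio. So $P_i$ has a nonincreasing density, which is at most $1/x$ at $x$. For $0<\delta<x$,
$$\mathbb P\big(1\{\widehat P_i\le x\}\ne1\{P_i\le x\}\big)\le\frac{2\delta}{x-\delta}+\frac{\mathbb E|\widehat P_i-P_i|}\delta.$$
By (3), the two limits above also hold for $\widehat V$ and $\widehat R$. This gives the remaining assertions. ∎

**Lemma 1.** *Under C1–C3, with probability tending to one there is an orthogonal matrix $Q$ such that $\max_i\|\widehat\gamma_i-Q\gamma_i\|\le C\varepsilon$.*

**Proof.** Bernstein's inequality gives $\max_{i,j}|\widehat\Sigma_{ij}-\Sigma_{ij}|\le C\sqrt{\log m/d}$ with probability tending to one. Each row of $\Xi=\widehat\Sigma-\Gamma\Gamma^\top$ then has norm at most $C\sqrt m\,\varepsilon$, and $\|\Xi\|\le Cm\varepsilon$. By Weyl's inequality, $\widehat\Lambda\succeq mI_r/(2K)$ for large $m$.

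With $H=\Gamma^\top\widehat Q\widehat\Lambda^{-1/2}$, we have
$$\widehat\Gamma=\Gamma H+\Xi\widehat Q\widehat\Lambda^{-1/2},\qquad H^\top H=I_r-\widehat\Lambda^{-1/2}\widehat Q^\top\Xi\widehat Q\widehat\Lambda^{-1/2}.$$
The rows of $\Xi\widehat Q\widehat\Lambda^{-1/2}$ are $O(\varepsilon)$. By polar decomposition, $H$ is within $O(\varepsilon)$ of an orthogonal matrix. ∎

In analyzing the algorithms, we condition on $U_\circ$ in this event. We rotate the loadings and factors so that $Q=I_r$, which preserves the model. For large $m$,
$$\|\widehat\gamma_i\|^2\le2K,\qquad\|(\Gamma-\widehat\Gamma)^\top w\|\le C\varepsilon\|w\|_1\le C\varepsilon\quad(w\in\mathcal W).\tag{8}$$

**Lemma 2.** *Assume C2, let $u,k\to\infty$, and let $\mathcal J$ and $M$ be nonrandom. Let $(Z',E')$ be an independent copy of $(Z,E)$, and fix a constant $C_1$. For $w\in\mathcal W$ and $\|g\|\le C_1\varepsilon$, put $\xi=E^\top w+Zg$ and $\xi'=E'^\top w+Z'g$. With probability tending to one, for all such $w,g$ and all $w'\in\mathcal W$,*
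$$|w'^\top(EE^\top-k\Sigma_\eta)w|\le C\Delta,\tag{9}$$
$$|\langle M^\top w',\xi\rangle|\le C\sqrt\Delta\,\|M^\top w'\|,\tag{10}$$
$$|\langle\xi,\xi'\rangle|+\big|\|\xi\|^2-k(w^\top\Sigma_\eta w+\|g\|^2)\big|\le C\Delta.\tag{11}$$
*The same holds with the two copies interchanged. Here $C$ may depend on $C_1$.*

**Proof.** There are at most $e^{CuL}$ coordinate subspaces supported in $\mathcal J$ with dimension at most $C_0u$. The unit sphere of each, and of its image under $M^\top$, has a $1/4$-net with at most $9^{C_0u}$ points. The supremum of a bilinear form over two such spheres is at most twice its maximum absolute value over the nets ([22]).

For fixed unit vectors $v,v'$, both $v'^\top(EE^\top-k\Sigma_\eta)v$ and $v'^\top EE'^\top v$ are sums of $k$ independent centered variables with bounded subexponential norm. For a fixed unit vector $y$, the variable $y^\top E^\top v$ and the coordinates of $Z^\top y$ are centered normal with bounded variance. Bernstein's inequality and a union bound now give, with probability tending to one,
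$$|v'^\top(EE^\top-k\Sigma_\eta)v|+|v'^\top EE'^\top v|\le C(\sqrt{kuL}+uL),$$
$$|y^\top E^\top v|+\|Z^\top y\|\le C\sqrt{uL},$$
for all unit $v,v'$ in these subspaces and all unit $y$ in their images. Conditioning on $(Z,Z')$ gives the same bound on $|y^\top E^\top v|$ for unit $y$ in the column spaces of $Z$ and $Z'$.

By Chebyshev's inequality, with probability tending to one,
$$\|Z\|,\|Z'\|\le2\sqrt k,\qquad\|Z^\top Z-kI_r\|+\|Z^\top Z'\|\le\min(k,\sqrt{ku}).$$
In particular, $\|Z^\top y\|^2\le C\min(k,uL)$ and $\|Z^\top E^\top w\|+\|Z'^\top E^\top w\|\le C\sqrt{kL}$. All these bounds also hold with the copies interchanged.

Finally, $u\le m$ implies that each of
$$\varepsilon\sqrt{kL},\qquad\varepsilon^2\min(k,uL),\qquad\varepsilon^2\min(k,\sqrt{ku})$$
is at most $C\Delta$. Expanding (9)–(11) and using $\|w\|^2,\|w'\|^2\le C_0/u$ completes the proof. ∎

On the event of Lemma 2, with $b=M^\top w$,
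$$\big|\langle b+\xi,b+\xi'\rangle-\|b\|^2\big|\le\tfrac12\|b\|^2+C\Delta,\qquad\|\xi\|^2+\|\xi'\|^2\le C(k/u+\Delta).\tag{12}$$

**Proof of Proposition 2.** The assumptions give $u,k\to\infty$ and $\Delta=o(\sqrt k)$. By averaging, it suffices to prove (3) for sets $I$ of size $\lceil u\rceil$. Fix such a set, condition on $\mathcal J$, and add $I$ to $\mathcal J$. Enlarge $C_0$ so that $\mathcal W$ contains every $w_i=\widehat\Omega\widehat\gamma_i$ and every vector of norm $u^{-1/2}$ supported in $I$.

Put $g_i=\Gamma^\top w_i-\gamma_i$, $b_i=M^\top w_i$ and $\xi_i=E^\top w_i+Zg_i$. Since $\widehat\Gamma^\top w_i=\widehat\gamma_i$, Lemma 1 and (8) give $\|g_i\|\le C\varepsilon$. We have $W^\top v_i=\mu_i+\eta_i-b_i-\xi_i$ and
$$\tau_i^2:=v_i^\top\Sigma v_i=\sigma_i^2-2(\Sigma_\eta w_i)_i+w_i^\top\Sigma_\eta w_i+\|g_i\|^2=\sigma_i^2+o(1).$$
Consequently,
$$\begin{aligned}
\|W^\top v_i\|^2-k\tau_i^2-\sigma_i^2(T_i-k)
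={}&\big\{\|b_i+\xi_i\|^2-k(w_i^\top\Sigma_\eta w_i+\|g_i\|^2)\big\}-2\langle\mu_i,b_i+\xi_i\rangle\\
&-2\langle\eta_i,b_i\rangle-2\{(EE^\top-k\Sigma_\eta)w_i\}_i-2\langle\eta_i,Zg_i\rangle.
\end{aligned}$$

Let $i$ be uniform on $I$, independently of everything else. We bound the five terms in turn.

- The first is at most $2\|b_i\|^2+C\Delta=o_p(\sqrt k)$ in absolute value, by (10) and (11).
- The second is $\|\mu_i\|\,o_p(k^{1/4})$, by (10) with $w'=u^{-1/2}e_i$.
- For the third and fourth, apply (10) with $g=0$, and (9), to a column of $\widehat\Omega$ and an arbitrary vector of norm $u^{-1/2}$ supported in $I$. By duality and (8), their mean squares over $I$ are at most $C\Delta\|M^\top\widehat\Omega\|_F^2$ and $C\Delta^2$. Both terms are therefore $o_p(\sqrt k)$.
- The fifth is at most $C\varepsilon\|Z^\top\eta_i\|=o_p(\sqrt k)$ in absolute value.

Given $v_i$, the denominator of $\widehat T_i$ is $\tau_i^2/d_*$ times a chi-squared variable with $d_*$ degrees of freedom. By C1, it equals $\tau_i^2\{1+o_p(k^{-1/2})\}$. Also, $T_i-k$ has mean $\|\mu_i\|^2/\sigma_i^2$ and variance $2k+4\|\mu_i\|^2/\sigma_i^2$. Hence
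$$\widehat T_i-T_i=o_p(\sqrt k+\|\mu_i\|^2).$$

Fix $a>1$. On $\{\|\mu_i\|^2\le a\sqrt k\}$ we have $\widehat P_i-P_i=o_p(1)$, because the chi-squared density is $O(k^{-1/2})$. On the complement, both statistics exceed $k+a\sqrt k/(4K)$ except with probability $C/a^2+o(1)$. Both $p$-values are then at most $C/a^2$. Thus $\limsup\mathbb E|\widehat P_i-P_i|\le C/a^2$, and we let $a\to\infty$. ∎

**Proof of Proposition 3.** Put $S_0=\mathcal N\cap\mathcal A$ and $\mathcal N'=\mathcal N\cap\mathcal B$. By C4, Chebyshev's inequality and Lemma 1, with probability tending to one the sum of $\widehat\gamma_i\widehat\gamma_i^\top$ over each of these sets is at least $sI_r/(4K)$. Condition on such a split. Then $S_0\in\mathcal E$.

The matrices inverted in step (c) have bounded entries and determinants bounded away from zero. So every $w_{iS}$, and every column of every $\Omega$ in the support of $\nu$, lies in $\mathcal W$ for a suitable $C_0$. Moreover, $\widehat\Gamma^\top\Omega=I_r$. We shall use
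$$\theta\le\theta_0,\qquad\theta\Delta=\theta_0L,\qquad\theta^2k/s\le L.\tag{13}$$

STEP I: *one null unit.* Condition on $Z_1,Z_2$ and the rows of $E_1,E_2$ in $\mathcal A$. By Lemma 2 with $\mathcal J=\mathcal A$, we may assume that (12) holds for $\bar M$ and weights supported in $\mathcal A$. Let $\mathcal F_i$ be generated by the rows in $\mathcal B$ that precede $i$, so that $\rho_i$ is $\mathcal F_i$-measurable.

For $i\in\mathcal N'$, let $\eta_i^{(j)}$ be row $i$ of $E_j$, and put
$$b_{iS}=\bar M^\top w_{iS},\qquad\xi_j=E_j^\top w_{iS}+Z_j(\Gamma^\top w_{iS}-\gamma_i).$$
Then
$$\begin{aligned}h_i(S)&:=f_i(S)-\langle\eta_i^{(1)},\eta_i^{(2)}\rangle\\&=\langle b_{iS}+\xi_1,b_{iS}+\xi_2\rangle-\langle\eta_i^{(1)},b_{iS}+\xi_2\rangle-\langle\eta_i^{(2)},b_{iS}+\xi_1\rangle.\end{aligned}$$
Since $\Sigma_\eta$ is diagonal, $h_i(S)$ is normal given $\mathcal F_i$. By (12), its mean differs from $\|b_{iS}\|^2$ by at most $\|b_{iS}\|^2/2+C\Delta$, and its variance is at most $C(\|b_{iS}\|^2+k/s+\Delta)$. Note also that $b_{iS_0}=0$. For small $\theta_0$, (13) gives
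$$\mathbb E\{e^{-\theta h_i(S)}\mid\mathcal F_i\}\le e^{CL-\theta\|b_{iS}\|^2/4},\qquad\mathbb E\{\theta h_i(S_0)\mid\mathcal F_i\}\le CL.\tag{14}$$

STEP II: *the recursion.* Every update multiplies the weight of $S_0$ by at least $1-\omega$. An update at $i\in\mathcal N'$ multiplies it by at least $\omega e^{-\theta h_i(S_0)}/\rho_i(e^{-\theta h_i})$. The final weight is at most one, while
$$|\mathcal E|\le e^{sL},\qquad(1-\omega)^m\ge e^{-s},\qquad\omega\ge e^{-L}.$$
Taking logarithms,
$$-\sum_{i\in\mathcal N'}\log\rho_i(e^{-\theta h_i})\le3sL+\theta\sum_{i\in\mathcal N'}h_i(S_0).\tag{15}$$
Define
$$\zeta_i=-\log\sum_{S\in\mathcal E}\rho_i(S)e^{-\theta\|b_{iS}\|^2/4}\ge0.$$
Jensen's inequality and (14) give $\mathbb E\{-\log\rho_i(e^{-\theta h_i})\mid\mathcal F_i\}\ge\zeta_i-CL$. Taking expectations in (15) yields $\mathbb E\sum_{\mathcal N'}\zeta_i\le CsL$. Hence $\sum_{\mathcal N'}\zeta_i=O_p(sL)$.

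STEP III: *combining directions.* Let $\mathcal G$ consist of the $i\in\mathcal N'$ with $\zeta_i\le16K^2s^{-1}\sum_{j\in\mathcal N'}\zeta_j$. Then $\max_{\mathcal G}\zeta_i=O_p(L)$. At most $s/(16K^2)$ indices are discarded, so (8) gives $\widehat\Gamma_{\mathcal G}^\top\widehat\Gamma_{\mathcal G}\succeq sI_r/(8K)$. By the Cauchy–Binet formula,
$$\sum_{(i_1,\dots,i_r)\in\mathcal G^r}\det(\widehat\gamma_{i_1},\dots,\widehat\gamma_{i_r})^2\ge\{s/(8K)\}^r.$$
Tuples failing the test in step (c) contribute at most half of the right side, and every term is at most $(2K)^r$. Thus at least $s^r/C$ tuples in $\mathcal G^r$ pass the test. In particular, $\nu$ is well defined.

In step (c), $\|\bar M^\top\Omega\|_F^2\le C\sum_j\|b_{i_jS_j}\|^2$. Since the $S_j$ are drawn independently,
$$\nu\big(e^{-\theta\|\bar M^\top\Omega\|_F^2/C}\big)\ge C^{-1}(s/m)^r\exp(-r\max_{\mathcal G}\zeta_i)=e^{-O_p(L)}.$$
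Let $\mathcal K_a=\{\Omega:\|\bar M^\top\Omega\|_F^2\le a\Delta\}$. The left side is at most $\nu(\mathcal K_a)+e^{-a\theta_0L/C}$. Therefore
$$\lim_{a\to\infty}\liminf_{m\to\infty}\mathbb P\{\nu(\mathcal K_a)\ge e^{-aL}\}=1.\tag{16}$$

STEP IV: *selection.* Condition on $\nu$, which is independent of $W^{(3)}$ and $W^{(4)}$. Put $B=\bar M^\top\Omega$, $J=\Gamma^\top\Omega-I_r$ and $\Xi_j=E_j^\top\Omega+Z_jJ$, so that $W^{(j)\top}\Omega=Z_j+B+\Xi_j$. Then
$$h(\Omega):=f(\Omega)-\langle Z_3,Z_4\rangle=\langle B+\Xi_3,B+\Xi_4\rangle+\langle Z_3,Z_4J\rangle+\langle Z_4,Z_3J\rangle+\phi(\Omega),$$
where
$$\phi(\Omega)=\langle Z_3,B+E_4^\top\Omega\rangle+\langle Z_4,B+E_3^\top\Omega\rangle.$$
By (8), $\|J\|\le C\varepsilon$. The two middle terms are thus bounded by $C\varepsilon\|Z_3^\top Z_4\|=O_p(\Delta)$. Applying (12) to each column gives, uniformly in $\Omega$,
$$\big|h(\Omega)-\phi(\Omega)-\|B\|_F^2\big|\le\tfrac12\|B\|_F^2+O_p(\Delta).\tag{17}$$

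Given $E_3,E_4$, the process $\phi$ is centered Gaussian. By (12) with $g=0$, its variance is at most $C(\|B\|_F^2+k/s+\Delta)$ for all $\Omega$, with probability tending to one. For small $\theta_0$, the conditional mean of $\nu(e^{-\theta\phi-\theta\|B\|_F^2/4})$ is then at most $e^{CL}$. By Markov's inequality and (17),
$$\nu\big(e^{-\theta h+\theta\|B\|_F^2/4}\big)\le e^{O_p(L)}.$$

For fixed $a$, the $\nu$-average of $\theta\phi$ over $\mathcal K_a$ is conditionally centered normal with variance $O(L)$. Jensen's inequality on $\mathcal K_a$, together with (16) and (17), gives $\nu(e^{-\theta h})\ge e^{-O_p(L)}$.

Dividing the last two bounds, the mean of $e^{\theta\|B\|_F^2/4}$ under the distribution in step (d) is at most $e^{O_p(L)}$. Markov's inequality gives $\|\bar M^\top\widehat\Omega\|_F^2=O_p(L/\theta)=O_p(\Delta)$. ∎

## Appendix C: Proof of Theorem 1

Since $s\le m/3$, statement (i) implies $k\to\infty$ and $\log(em/s)=o\{\min(s,\sqrt k)\}$. With C1, the bound in Proposition 3 is $o_p(\sqrt k)$. Proposition 2 then gives (ii), and Proposition 1 shows that (ii) implies (iii).

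Suppose that (i) fails. Pass to a subsequence on which $\log(m/s)\ge c_0\min(s,\sqrt k)$ for some $c_0>0$, and on which either $k\to\infty$ or $k$ is constant. We first treat $k\to\infty$.

STEP I: *construction.* Let $N=\lfloor m/(3s)\rfloor\ge1$, so that $m/s\le6N$. Divide the units into consecutive blocks $\mathcal C_1,\dots,\mathcal C_N$ of size $s$ and a remaining block $\mathcal C_0$ of size at least $2m/3$. Take $\Sigma_\eta=I_m$, and let $\gamma_i$ cycle through the coordinate vectors of $\mathbb R^r$.

Put $a=\min\{1,c_0/(2r)\}$ and $\delta=a/\sqrt k$. Let $B_0=0$, and let $B_1,\dots,B_N$ be $k\times r$ matrices with independent $N(0,\delta)$ entries. In model $j\in\{0,\dots,N\}$, set
$$\mu_i=(B_l-B_j)\gamma_i\qquad(i\in\mathcal C_l).$$
The block $\mathcal C_j$ is null. Since $K\ge2r$, every realization lies in $\Theta_0(s)$ for large $m$.

Choose $\beta_i$ so that $\mathbf X\beta_i=\mathcal P\mu_i$. The part of the data orthogonal to $\mathcal P$ is then independent of $W$ and has the same law in all models, so it can be ignored.

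STEP II: *the models cannot be separated.* For $i\in\mathcal C_l$, put $\widetilde W_i=B_l\gamma_i+\eta_i$. In model $j$, put $\widetilde Z=Z-B_j$. In every model $W_i=\widetilde W_i+\widetilde Z\gamma_i$, so we may reveal $(\widetilde W,\widetilde Z)$.

Let $\mathbb Q_j$ be the law of this pair, averaged over the $B_l$. The law of $\widetilde W$ does not depend on $j$, and
$$\mathcal L_j=\frac{d\mathbb Q_j}{d\mathbb Q_0}=\int\exp\big(-\langle\widetilde Z,B_j\rangle-\|B_j\|_F^2/2\big)\,\mathbb P(dB_j\mid\widetilde W).$$
Let $(B_l')$ be a conditionally independent copy of $(B_l)$ given $\widetilde W$. Integrating over the standard normal matrix $\widetilde Z$ gives
$$\mathbb E_0\mathcal L_j\mathcal L_{j'}=\mathbb E\exp\langle B_j,B'_{j'}\rangle.$$

The $kr$ pairs of corresponding entries are independent and bivariate normal, with variances $\delta$. Their covariance $v$ is zero if $j\ne j'$. If $j=j'$, each entry is observed with unit noise $s'\le s$ times, so
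$$v=\frac{\delta^2}{\delta+1/s'}\le\min(\delta,s\delta^2)\le\frac{a\min(\sqrt k,s)}k.$$
For such a pair $(x,y)$ and large $k$, the independence of $x+y$ and $x-y$ gives
$$\mathbb Ee^{xy}=\{(1-v)^2-\delta^2\}^{-1/2}\le e^{2v+\delta^2}.$$
For $\overline{\mathbb Q}=N^{-1}\sum_{j\ge1}\mathbb Q_j$, it follows that
$$\mathbb E_0\left(\frac{d\overline{\mathbb Q}}{d\mathbb Q_0}\right)^2\le e^{ra^2}\left\{1+\frac{e^{2ra\min(\sqrt k,s)}}N\right\}\le7e^{ra^2}.\tag{18}$$
By the Cauchy–Schwarz inequality, events with vanishing $\mathbb Q_0$-probability have vanishing $\overline{\mathbb Q}$-probability.

STEP III: *the targets are separated.* For $l\ge1$, $\|B_l\gamma_i\|^2=a\sqrt k\{1+o_p(1)\}$. At this noncentrality, the power at level $x$ tends to
$$F_a(x)=\Phi\{\Phi^{-1}(x)+a/\sqrt2\}>x.$$
Every unit is rejected with probability at least $x$. Hence, for $x\in\{t,\lambda\}$,
$$G(x)\le x+\tfrac13\{F_a(x)-x\}+o_p(1)\quad\text{in model }0,$$
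$$G(x)\ge x+\tfrac23\{F_a(x)-x\}-o_p(1)\quad\text{uniformly in models }j\ge1.$$

The quantity $\Psi$ is strictly decreasing in $G(t)$ and in $G(\lambda)$. There are therefore constants $\psi_1<\psi_0$ such that $\Psi\ge\psi_0-o_p(1)$ in model 0 and $\Psi\le\psi_1+o_p(1)$ in the other models. Suppose that $\widehat{\mathrm{FDP}}$ were consistent. By Proposition 1, the event $\{\widehat{\mathrm{FDP}}<(\psi_0+\psi_1)/2\}$ would have probability tending to zero under $\mathbb Q_0$ and to one under $\overline{\mathbb Q}$. This contradicts (18).

If $k$ is constant, use the same construction with $N=1$ and a nonrandom $B_1$ whose columns have unit norm. The second moment in (18) is then $e^r$. Step III applies with $F_a$ replaced by the power function at noncentrality one.

In both cases, all models share the same $\Gamma$ and $\Sigma_\eta$, which proves the last assertion. ∎

## Appendix D: Proofs of Theorems 2 and 3

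**Proof of Theorem 2.** We have $u\ge(m')^{1/2+\epsilon}$, so $L=o\{\min(u,\sqrt k)\}$. Put $S_0=\mathcal N\cap\mathcal J$. By Chebyshev's inequality and Lemma 1, with probability tending to one,
$$|\mathcal J|\le2m',\qquad|S_0|\le2u,\qquad\widehat\Gamma_{S_0}^\top\widehat\Gamma_{S_0}\succeq uI_r/(4K).$$
Condition on such a $\mathcal J$, and write $\bar\mu_i=\mu_i/\sqrt6$.

STEP I: *the first screening.* By Bernstein's inequality and a union bound, with probability tending to one,
$$\big|\langle W_i^{(1)},W_i^{(2)}\rangle-\|\bar\mu_i\|^2\big|\le C(\|\bar\mu_i\|\sqrt L+\sqrt{kL}+L)\qquad(i\in\mathcal J).$$
Then $S_0\subset\mathcal J_1$, and $\|\bar\mu_i\|^2\le C\sqrt k\,L$ on $\mathcal J_1$. Condition on $W^{(1)},W^{(2)}$ in this event.

STEP II: *the second screening.* For $i\in\mathcal J_1$, the two vectors defining $D_i$ are independent. Each has mean $y_i=\Pi\bar M\bar\mu_i$ and covariance
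$$\Upsilon_i=\Sigma_{ii}\Pi\bar M\bar M^\top\Pi+(\|\bar\mu_i\|^2+k\Sigma_{ii})\Pi\Sigma\Pi.$$
Since $m'\le k$, we have $\|\Pi\bar M\|_F^2\le Cm'\sqrt k\,L\le Ck\sqrt{m'}L$. Since $\Pi\widehat\Gamma=0$, Lemma 1 and C1 give
$$\|\Pi\Sigma\Pi\|_F\le K\sqrt{2m'}+\|\Pi(\Gamma-\widehat\Gamma)\|_F^2\le C\sqrt{m'}+Cm'\varepsilon^2\le C\sqrt{m'}.$$
Thus $\|\Upsilon_i\|_F\le Ck\sqrt{m'}L$. Moreover,
$$\mathbb ED_i=\|y_i\|^2,\qquad\operatorname{var}D_i=2y_i^\top\Upsilon_iy_i+\|\Upsilon_i\|_F^2.$$

A polynomial of degree at most four in normal variables has $L^q$ norm at most $(q-1)^2$ times its $L^2$ norm, for $q\ge2$ ([13]). Apply this to $D_i-\mathbb ED_i$ with $q=2L$. Except with probability $e^{-2L}$,
$$\big|D_i-\|y_i\|^2\big|\le CL^2(\operatorname{var}D_i)^{1/2}\le\tfrac12\|y_i\|^2+Ck\sqrt{m'}L^5.$$
A union bound shows that, with probability tending to one, $S_0\subset\mathcal J_2$ and $\|y_i\|^2\le Ck\sqrt{m'}L^6$ on $\mathcal J_2$.

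STEP III: *the weights.* Column $j$ of $\Omega_{S_0}$, denoted $w_0$, is feasible for the $j$-th linear program, and $\|w_0\|_1\le16K^2$. Let $w$ be the chosen solution, so that $\|w\|_1\le16K^2$. A basic solution has at most $r$ variables strictly between their bounds. Hence $w$ has at most $2u+r$ nonzero entries, and $\|w\|^2\le C/u$. This verifies condition (i) of Proposition 2.

Put $b=\bar M^\top w$. We have $\bar M^\top w_0=0$, and $w-w_0$ lies in the range of $\Pi$. Therefore
$$\|b\|^2=\langle w-w_0,\Pi\bar Mb\rangle\le\|w-w_0\|\,\|w\|_1\max_{i\in\mathcal J_2}\|y_i\|\le C\sqrt k\left(\frac{\sqrt{m'}L^6}u\right)^{1/2}=o(\sqrt k).$$
Proposition 2 completes the proof. ∎

**Proof of Theorem 3.** By Proposition 1, it suffices to rule out a consistent statistic. Set $\alpha=(1-\epsilon)/2$, and take $a$ from Hypothesis H. Given an instance of size $N$, put
$$\kappa=\lfloor N^\alpha\rfloor,\qquad m=\lceil N^{1+\epsilon}\rceil,\qquad q=2N/m.$$
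For large $N$ we have $s\le\kappa$ and $q<1/2$. Constants in this proof may depend on $a$ and $\epsilon$.

Let $H_0$ denote a symmetric matrix indexed by $\{0,\dots,m\}$, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it.

STEP I: *adding a reference row and a diagonal.* Let $\nu_0=N(0,1)\otimes N(0,2)$ and $\nu_1=N(a,1)\otimes N(a,2)$. Let $\nu_1'$ be $\nu_1$ conditioned on $d\nu_1/d\nu_0\le1/(2q)$. The log-likelihood ratio is normal with fixed parameters, so $\nu_1'$ and $\nu_1$ are within $e^{-(\log N)^2/C}$ in total variation. For large $N$ we have $q\nu_1'\le\nu_0$, so $\nu_2=(\nu_0-q\nu_1')/(1-q)$ is a probability measure. Both $\nu_1'$ and $\nu_2$ can be sampled by rejection.

Build a symmetric matrix $H$ as follows.

1. Mark each $i\in\{1,\dots,m\}$ independently with probability $q$. With probability tending to one, at least $N$ indices are marked.
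2. Draw $(H_{0i},H_{ii})$ from $\nu_1'$ if $i$ is marked, and from $\nu_2$ otherwise.
3. Place the input array on a uniformly random ordered set of $N$ marked indices.
4. Fill the other off-diagonal entries with independent $N(0,1)$ variables, and draw $H_{00}\sim N(0,2)$.

Under the first law of Hypothesis H, the law of $H$ is within $o(1)$ of that of $H_0$ in total variation.

Under the second law, the planted set becomes a uniformly random $\kappa$-subset $S$ of the marked set. Compare this with first choosing $S$ uniformly, marking it, and marking each other index with probability $q$. Given the number of marks, the two schemes agree. That number has law $\mathrm{Bin}(m,q)$ in the first scheme and $\kappa+\mathrm{Bin}(m-\kappa,q)$ in the second. By unimodality, a unit shift changes $\mathrm{Bin}(m-\kappa,q)$ by $O(N^{-1/2})$ in total variation. The schemes therefore differ by $O(\kappa/\sqrt N)=o(1)$.

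Thus $H$ is within $o(1)$ of $H_0+axx^\top$, where $x$ is the indicator of $S\cup\{0\}$, except that $H_{00}$ has mean $0$ instead of $a$. This entry is independent of the others, and its likelihood ratio has a fixed finite second moment. Any event with vanishing probability under $H_0+axx^\top$ therefore has vanishing probability under $H$. It suffices to distinguish $H_0$ from $H_0+axx^\top$.

STEP II: *forming a data matrix.* When $k/m^3\to\infty$, the law of $kI+\sqrt kH_0$ is within $o(1)$ in total variation of the Wishart law with $k$ degrees of freedom and scale $I_{m+1}$ ([14]; [2]).

Let $\Sigma_x=I+ak^{-1/2}xx^\top$. The Wishart law with scale $\Sigma_x$ is then within $o(1)$ of the law of
$$kI+\sqrt k\big(axx^\top+\Sigma_x^{1/2}H_0\Sigma_x^{1/2}\big).$$
Rotate $x$ to a coordinate axis, which preserves the law of $H_0$. The matrices $\Sigma_x^{1/2}H_0\Sigma_x^{1/2}$ and $H_0$ then differ only in the variances of $m+1$ independent entries, by factors $1+O(\kappa/\sqrt k)$. Their Kullback–Leibler divergence is $O(m\kappa^2/k)=o(1)$. So $kI+\sqrt k(H_0+axx^\top)$ is within $o(1)$ of the Wishart law with scale $\Sigma_x$, uniformly in $S$.

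Multiply a Cholesky factor of $kI+\sqrt kH$ by an independent, uniformly distributed $(m+1)\times k$ matrix with orthonormal rows. If the factorization fails, an event of vanishing probability, answer arbitrarily. Applied to an exact Wishart matrix, this operation produces independent normal columns with the corresponding covariance, by rotation invariance. Up to $o(1)$ in total variation, the rows are thus
$$\widetilde W_i=\eta_i+x_iB,\qquad i=0,\dots,m,$$
with independent $\eta_i\sim N(0,I_k)$. Here $B=0$ in the first case, and $B\sim N(0,ak^{-1/2}I_k)$ independently in the second.

STEP III: *the test.* For $i=1,\dots,m$, set
$$W_i=\widetilde W_i-\widetilde W_0=-B\,1\{i\notin S\}-\eta_0+\eta_i.$$
This is model (2) with $\gamma_i=1$, $Z=-\eta_0$, $\Sigma_\eta=I_m$ and at least $\kappa\ge s$ true nulls. Generate the remaining $n-k$ data columns independently from $N(0,I_m+\mathbf 1\mathbf 1^\top)$, taking $\mathbf X\beta_i=\mathcal P\mu_i$.

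In the first case, $\Psi=1$. In the second, $\kappa/m\to0$ and $\|B\|^2=a\sqrt k\{1+o_p(1)\}$, so
$$\Psi\to\frac{t\{1-F_a(\lambda)\}}{(1-\lambda)F_a(t)}<1$$
in probability. By Proposition 1, thresholding a consistent polynomial-time statistic between these two values gives a polynomial-time test whose errors tend to zero. This contradicts Hypothesis H. ∎
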